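# Simultaneous Survival Bands with Contaminated and Adjudicated Events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bladt and Dinesen obtained a Gaussian limit for the conditional expert Kaplan–Meier estimator at one fixed covariate value. We approximate the law of this estimator simultaneously in time and in a multivariate covariate. The model need not be smooth, and the independent expert judgments need not be identically distributed. Let $N$ be the local sample size. Over a covariate region, band probabilities are approximated by a Gaussian process when $N/\log^3n\to\infty$, and by Efron's bootstrap already when $N/\log^2n\to\infty$. Both conditions are sharp. Between them, bootstrap bands have asymptotically exact coverage although every centred Gaussian approximation can fail. The results include the ordinary Beran estimator.

**MSC2020:** 62N02, 62G09, 62G15.

**Keywords:** right-censoring, expert information, kernel smoothing, bootstrap, simultaneous inference.

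## 1. Introduction

A recorded loan default, or a closed disability claim, may later prove not to be a true event. An expert can be asked which records should count. The resulting survival estimate is usually read as a surface: one compares ages or interest rates and looks for the profiles with the highest risk. Such comparisons need error statements that hold for all profiles at once.

Bladt and Dinesen [2] combined the expert estimator of [3] with Beran's kernel construction [1]. Their Theorem 4.2 gives a Gaussian limit in time at a fixed covariate value, for a twice differentiable model. Their Theorem 3.2 gives strong consistency at that value, essentially when $n|B_n|^2/\log n\to\infty$, where $B_n$ is the bandwidth matrix.

We let the covariate range over a set that meets about $e^L$ bandwidth cells, and put $N=n|B_n|$. The Gaussian approximation holds simultaneously over this set if $L^3=o(N)$. At a single point this asks only that $N\to\infty$. Our main result is that the ordinary bootstrap works under the weaker condition $L^2=o(N)$. One smooth example shows that neither condition can be relaxed.

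Two lines of earlier work are closest. For the Beran estimator, weak convergence and uniform consistency are due to Dabrowska [10]. Bootstrap procedures and bands at a fixed covariate value appear in [16, 17, 22], and recently for forests in [4]. The linear representation in [22] has a remainder of order $(\log n/N)^{3/4}$. We obtain $\log n/N$ uniformly in the covariate, the order known without covariates from [19].

The second line concerns maxima of sums and kernel suprema [7]. For $p$ coordinates with unrestricted covariance, [8, 11] justify the bootstrap when $\log^5p=o(n)$; see [18] for recent rates. Chernozhukov, Chetverikov, Kato and Koike [9] reach the optimal condition $\log^3p=o(n)$ for Gaussian approximation of bounded sums. The exponent three for sums is therefore not new, and our Gaussian statement could also be derived from [9] and our linearisation. Cancellation of third moments is studied in [23] under a pairwise correlation gap, which a continuum of indices does not have. The exponents three and two also occur in the marginal calibration of many $t$-tests [12]. To our knowledge, bootstrap validity down to the exponent two is new for the joint law of a kernel-indexed process. It cannot be obtained by passing through a Gaussian approximation.

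Our proof moves the intensity of a Poisson process from the true to the empirical measure and differentiates a smooth functional of the nonlinear estimator. Smooth maxima in replacement arguments come from [6, 7]. We nest them along a chaining tree, using a recursion familiar from spin glass theory [20].

Section 2 fixes the notation. Section 3 treats consistency and linearisation, Section 4 contains the distributional results, and Section 5 concludes. The proofs are in the appendices.

## 2. The conditional expert Kaplan–Meier estimator

### 2.1. Preliminaries

Let $X$ be the time of interest, with conditional distribution function $F(\cdot|z)$ given a covariate $Z\in\mathbb R^k$ with density $g$. Let $Y$ be a contamination time, $U$ a censoring time, and $W=X\wedge Y\wedge U$. The expert supplies a judgment $\eta_i\in\{0,1\}$ of whether $W_i=X_i$.

The triples $O_i=(W_i,\eta_i,Z_i)$, $i\le n$, are independent, and the pairs $(W_i,Z_i)$ are identically distributed. All laws may depend on $n$, and $W$ may have atoms. Put
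$$\hat\mu=\sum_{i=1}^n\delta_{O_i},\qquad \mu=\mathbb E\hat\mu,\qquad N=n|B_n|,\qquad K_z(v)=K(B_n^{-1}(v-z)),$$
where $K$ is a probability density and $|B_n|=|\det B_n|>0$.

For a finite signed measure $\nu$ on points $o=(w,\iota,v)$, write $\nu(h)=\int h\,d\nu$ and
$$A_\nu(t|z)=\frac1N\int K_z(v)\,\iota\,1_{(w\le t)}\,d\nu,\qquad R_\nu(t|z)=\frac1N\int K_z(v)1_{(w\ge t)}\,d\nu,\qquad \tilde R_\nu=R_\nu-\Delta A_\nu .$$
For $\nu\ge0$ define, with $0/0=0$ and $\prod$ the product integral,
$$\Lambda_\nu(t|z)=\int_{[0,t]}\frac{dA_\nu}{R_\nu},\qquad 1-F_\nu(t|z)=\prod_{[0,t]}(1-d\Lambda_\nu).\tag{1}$$
The estimator of [2] is $F_{\hat\mu}$. Its bootstrap version is $F_{\mu^*}$, where $\mu^*$ counts $n$ draws with replacement from $O_1,\dots,O_n$. Probability given the data is denoted by $\mathbb P^*$.

For $\tau=(t,z)$, the influence function is
$$f^\nu_\tau(o)=K_z(v)\,(1-F_\nu(\tau))\left\{\frac{\iota\,1_{(w\le t)}}{\tilde R_\nu(w|z)}-\int_{[0,t\wedge w]}\frac{d\Lambda_\nu(s|z)}{\tilde R_\nu(s|z)}\right\}.\tag{2}$$
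We study
$$\mathbb Z_n=\sqrt N(F_{\hat\mu}-F_\mu),\qquad \mathbb Z_n^*=\sqrt N(F_{\mu^*}-F_{\hat\mu}),\qquad \mathbb X_n(\tau)=N^{-1/2}(\hat\mu-\mu)(f^\mu_\tau).$$
Let $\mathbb G_n$ be a separable centred Gaussian process with covariance $N^{-1}\mu(f^\mu_\tau f^\mu_{\tau'})$, and let $\sigma_n^2(\tau)$ be its variance.

### 2.2. Bands in time and covariates

Fix $\theta<\infty$ and let $T_n=[0,\theta]\times S_n$ with $S_n\subset\mathbb R^k$. We take $S_n$ countable to keep suprema measurable. For a continuous kernel, a dense subset of a region gives the same suprema as the region.

A *cell* is a set $Q=B_n(j+[0,1)^k)$, $j\in\mathbb Z^k$, that meets $S_n$. Its enlargement is $Q^+=B_n(j+[-1,2)^k)$. We also write $Q^+$ for the set of points $o$ with $v\in Q^+$. Let $M$ be the number of cells, and put
$$L=1+\log M,\qquad \ell=L+\log N .$$

**Definition 2.1 (Admissible bands).** A *band* is a set
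$$\mathcal B=\{x: a(\tau)\le x(\tau)\le b(\tau)\text{ for all }\tau\in T'\},$$
where $T'\subset T_n$ is countable and $a,b$ are non-random with values in $[-\infty,\infty]$. For $\varsigma>0$, the band is *$\varsigma$-admissible* if $a\le-\varsigma\sqrt L$ and $b\ge\varsigma\sqrt L$ wherever $\sigma_n<\varsigma$.

The boundaries are thus arbitrary, except where the variance nearly vanishes.

## 3. Functional consistency

All results use the following conditions.

**Assumptions 3.1 (Local sampling).** There are constants $c_0,C_0,\varepsilon_0>0$ such that

1. $N\to\infty$ and $|B_n|\le C_0n^{-\varepsilon_0}$;
2. $K$ is bounded and vanishes outside $[-1,1]^k$, and its restriction to this cube is Lipschitz unless $S_n$ is a single point;
3. $g\le C_0$ on every $Q^+$;
4. $R_\mu(\theta+|z)\ge c_0$ for all $z\in S_n$.

The first condition follows from the bandwidth conditions of [2, Theorem 4.2], with $\varepsilon_0=k/(k+4)$. Uniform and truncated Gaussian kernels are allowed.

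Each $Q^+$ has probability at least $c|B_n|$, and the enlargements have bounded overlap. Hence $M\le C/|B_n|$ and $L\le C\log n$. If $S_n$ is dense in a fixed set with non-empty interior, then $L\asymp\log n$. If $S_n$ is a point, then $L=1$.

**Theorem 3.2 (Uniform consistency and linearisation).** *Let Assumptions 3.1 hold.*

*(i) There are $c,C>0$ such that, for large $n$ and $L\le x\le cN$,*
$$\mathbb P\Big(\sup_{T_n}|\mathbb Z_n|>C\sqrt x\Big)\le e^{-x}.$$
*In particular, $\sup_{T_n}|F_{\hat\mu}-F_\mu|\to0$ almost surely if $N/\log n\to\infty$.*

*(ii) If $L=O(\sqrt N)$, then $\sup_{T_n}|\mathbb Z_n-\mathbb X_n|=O_{\mathbb P}(\ell/\sqrt N)$.*

**Remark 3.3 (Bias).** Let $\bar H(t|z)=\mathbb P(W\ge t\mid Z=z)$ and $H_1(t|z)=\mathbb P(W\le t,W=X\mid Z=z)$. Suppose that $X$ and $Y\wedge U$ are independent given $Z$. Then (1), applied to the pair $(gH_1,g\bar H)$, gives $F$ and its cumulative hazard $\Lambda$. The proof of Lemma A.1 yields
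$$\sup_{T_n}|F_\mu-F|\le C\sup_{T_n}\big\{|A_\mu-gH_1|+|R_\mu-g\bar H|\big\}$$
once the right side is small. The first term is the expert error of [2]. For their perfect expert and a kernel with mean zero, the bound is $O(\|B_n\|^2)$ when $gH_1$ and $g\bar H$ have uniformly bounded second derivatives in $z$.

**Example 1 (The expert error must be small uniformly in time).** In [2] the expert error is controlled for each $t$ separately, which is not enough. Let $X,Y$ be independent standard exponentials, independent of a uniform $Z$, and let $U=\infty$. Put $V=1-e^{-2W}$ and $a_n=N^{-1/4}$. The expert accepts when $V\le a_n$, rejects when $a_n<V\le2a_n$, and otherwise tosses a fair coin.

At an interior $z$, the expert error is eventually zero for each fixed $t$. At the time where $1-e^{-2t}=a_n$, however, $F_\mu-F\sim a_n/2$. Thus $\sqrt N\sup_t|F_\mu-F|\to\infty$.

## 4. Functional weak convergence

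When $L\to\infty$, the processes $\mathbb Z_n$ are in general not tight. We therefore compare the probabilities of bands directly.

**Theorem 4.1 (Simultaneous Gaussian and bootstrap approximation).** *Let Assumptions 3.1 hold and fix $\varsigma>0$. Let $\mathcal B$ range over the $\varsigma$-admissible bands.*

*(i) If $N/L^3\to\infty$, then*
$$\sup_{\mathcal B}\big|\mathbb P(\mathbb Z_n\in\mathcal B)-\mathbb P(\mathbb G_n\in\mathcal B)\big|\to0 .$$

*(ii) If $N/L^2\to\infty$, then*
$$\sup_{\mathcal B}\ \mathbb E\big|\mathbb P^*(\mathbb Z_n^*\in\mathcal B)-\mathbb P(\mathbb Z_n\in\mathcal B)\big|\to0 .$$

*(iii) If $L=O(\sqrt N)$ and $\delta_n=o(L^{-1/2})$, then moving the boundaries of $\mathcal B$ by at most $\delta_n$ changes $\mathbb P(\mathbb Z_n\in\mathcal B)$ by $o(1)$, uniformly in $\mathcal B$.*

By (iii), errors of order $o(L^{-1/2})$ are harmless. The remainder bound in Theorem 3.2(ii) is of this order only in the range of (i). Part (ii) is therefore proved for the nonlinear estimator itself.

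Theorems 3.2 and 4.1 also hold for the Nelson–Aalen estimator $\Lambda_{\hat\mu}$. The proofs are the same after replacing $1-F_\nu$ by $1$ and $\tilde R_\nu$ by $R_\nu$ in (2).

**Theorem 4.2 (Sharpness).** *Let $Z$ be uniform on $[0,1]^k$ and $X$ an independent standard exponential. Take $Y=U=\infty$, $\eta_i=1$, $\theta=1$, the uniform kernel on $[-1,1]^k$, and $B_n=h_nI_k$ satisfying Assumption 3.1(1). Let $S_n$ consist of the rational points of $[1/4,3/4]^k$. For some $\varsigma>0$ the following hold.*

*(i) If $N/\log^3n\not\to\infty$, the conclusion of Theorem 4.1(i) fails, even with $\mathbb G_n$ replaced by any other centred Gaussian processes.*

*(ii) If $N/\log^2n\not\to\infty$, the conclusion of Theorem 4.1(ii) fails.*

**Corollary 4.3 (Confidence band for the survival surface).** *Let Assumptions 3.1 hold, and suppose that*
$$N/L^2\to\infty,\qquad \liminf_n\inf_{z\in S_n}\sigma_n(\theta,z)>0,\qquad \sqrt{NL}\,\sup_{T_n}|F_\mu-F|\to0 .$$
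*For $\alpha\in(0,1)$, let $\hat q$ be the $(1-\alpha)$-quantile of $\sup_{T_n}|F_{\mu^*}-F_{\hat\mu}|$ under $\mathbb P^*$. Then*
$$\mathbb P\Big(\sup_{T_n}|F_{\hat\mu}-F|\le\hat q\Big)\to1-\alpha .$$
*Without the bias condition, the same holds with $F_\mu$ in place of $F$.*

At a single point we recover the limit of [2], with continuity in place of differentiability.

**Corollary 4.4 (A fixed covariate value).** *Let Assumptions 3.1 hold with $S_n=\{z\}$, for a fixed model as in Remark 3.3. Let $\|B_n\|\to0$ and let $g$ be continuous at $z$. Suppose that*
$$\bar H(t|v)\to\bar H(t|z),\qquad \frac1n\sum_i\mathbb P(W_i\le t,\eta_i=1\mid Z_i=v)\to H_1(t|z),$$
*uniformly in $t$ and in $v\in z+B_n[-1,1]^k$. Then $\mathbb Z_n$ converges weakly in $\ell^\infty([0,\theta])$ to a centred Gaussian process with covariance*
$$\frac{(1-F(s|z))(1-F(t|z))}{g(z)}\int K^2\int_{[0,s\wedge t]}\frac{d\Lambda}{\bar H\,(1-\Delta\Lambda)} .$$
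*So does $\sqrt N(F_{\hat\mu}-F)$ if $\sqrt N\sup_t|F_\mu-F|\to0$.*

## 5. Conclusion

Resampling the adjudicated records gives asymptotically exact bands for the whole survival surface once the local sample size dominates $\log^2n$. Gaussian calibration requires it to dominate $\log^3n$.

The results concern independent judgments and a time horizon with a non-vanishing risk set. They do not remove a systematic expert error: in its presence the bands cover $F_\mu$. We have not studied finite-sample accuracy.

## Appendix A: Functional consistency

Statements are made for large $n$. The constants $c,C$ may depend on fixed parameters, but never on $n$ or on the band. We write $\|h\|_\nu^2=\nu(h^2)/N$. For $\psi(w,\iota)$, the norm $\|\psi\|_{BV}$ is the supremum plus the total variation in $w$, maximised over $\iota$. Put
$$|\zeta|_z=\sup_{t\le\theta}\{|A_\zeta(t|z)|+|R_\zeta(t|z)|\}.$$
Call $\nu\ge0$ *regular* if $\nu(Q^+)\le2\cdot3^kC_0N$ for all cells and $R_\nu(\theta+|z)\ge c_0/2$ on $S_n$. Regular measures form a convex set containing $\mu$.

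**Lemma A.1 (Derivative bounds).** *Let $\nu,\nu'$ be regular, $\zeta=\nu'-\nu$ and $\tau=(t,z)\in T_n$. Then $f^\nu_\tau=K_z\psi$ with $\|\psi\|_{BV}\le C$, and*
$$\frac d{ds}F_{\nu+s\zeta}(\tau)=\frac1N\zeta(f_\tau^{\nu+s\zeta}),\qquad 0\le s\le1,\tag{3}$$
$$|F_{\nu'}(\tau)-F_\nu(\tau)|+\|f^{\nu'}_\tau-f^\nu_\tau\|_\infty\le C|\zeta|_z .\tag{4}$$

*Proof.* Since $R_\nu(s+)\le\tilde R_\nu(s)\le R_\nu(s)$, both $1/R_\nu$ and $1/\tilde R_\nu$ are monotone and bounded on $[0,\theta]$. This gives the first claim.

The derivative of $d\Lambda_\nu$ in direction $\zeta$ is $(dA_\zeta-R_\zeta\,d\Lambda_\nu)/R_\nu$, and $1-\Delta\Lambda_\nu=\tilde R_\nu/R_\nu$. By Duhamel's equation [13], the derivative of $F_\nu(\tau)$ is
$$(1-F_\nu(\tau))\,\mathcal J(\nu)=\frac1N\zeta(f^\nu_\tau),\qquad \mathcal J(\nu)=\int_{[0,t]}\frac{dA_\zeta}{\tilde R_\nu}-\int_{[0,t]}\frac{R_\zeta\,dA_\nu}{R_\nu\tilde R_\nu}.\tag{5}$$
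This proves (3).

Integration by parts gives $|\int_{[0,t]}\varphi\,dA_\zeta|\le C\|\varphi\|_{BV}|\zeta|_z$. Hence $|\mathcal J|\le C|\zeta|_z$, which bounds the first term of (4). The same inequality, with $\|\tilde R_\zeta\|_\infty\le C|\zeta|_z$, bounds the change in each factor of (2). The argument uses only the pairs $(A,R)$, so it also compares pairs belonging to different $z$. ∎

**Lemma A.2 (Partitions).** *There are nested partitions $\mathcal P_l$, $l\ge1$, of $T_n$, with each set lying over one cell and at most $C^l$ sets per cell. Each $I\in\mathcal P_l$ over $Q$ has a function $0\le\rho_I(w,v)\le1_{Q^+}$ with $\mu(\rho_I)\le C4^{-l}N$ such that, for regular $\nu$ and $\tau,\tau'\in I$,*
$$|F_\nu(\tau)-F_\nu(\tau')|\le\frac{C\nu(\rho_I)}N,\qquad |f^\nu_\tau-f^\nu_{\tau'}|\le C\Big(\rho_I+1_{Q^+}\frac{\nu(\rho_I)}N\Big).\tag{6}$$
*In particular, $\|f^\mu_\tau-f^\mu_{\tau'}\|_\mu\le C2^{-l}$.*

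*Proof.* Divide $B_n^{-1}Q$ into cubes of side $4^{-l}$. For $z,z'$ in one piece, $|K_z-K_{z'}|\le C4^{-l}$ outside a boundary layer of volume at most $C4^{-l}|B_n|$.

Cut $[0,\theta)$ into left-closed intervals at the points where $t\mapsto\mu(w\le t,v\in Q^+)/N$ first reaches a multiple of $4^{-l}$, and add the set $\{\theta\}$. Take products of the time and covariate pieces.

On $Q^+$, let $\rho_I=1$ if $v$ is in the layer or $w$ is in the interior of the time interval, and $\rho_I=4^{-l}$ otherwise. Changing $z$ within $I$ changes $(A_\nu,R_\nu)$ by at most $C\nu(\rho_I)/N$, so the proof of (4) applies. Changing $t$ within $I$ changes $A_\nu(t|z)$ by at most the same amount, and $1_{(w\le t)}$ by at most $\rho_I$. This gives (6). ∎

Let $J=\lceil\log_4N\rceil$, and call the sets of $\mathcal P_J$ *leaves*. There are at most $N^C$ leaves per cell, and each has $\mu(\rho_I)\le C$.

A *sample from $\nu$* is a random measure with mean $\nu$ that is a finite sum of independent terms, each a unit mass or zero. We also allow an independent Poisson process as a term, and write $\mathrm{Po}(\nu)$ for the Poisson process with intensity $\nu$. A Poisson process with finite intensity is a total variation limit of sums of the first kind with the same mean. Tail bounds therefore need only be proved for those sums.

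Let $\mathcal H_Q$ consist of sums of at most four functions of the form
$$1_{Q^+}(v)\,\psi(w,\iota)\prod_{j=1}^mK_{z_j}(v),\qquad 0\le m\le4,\quad z_j\in S_n,\quad\|\psi\|_{BV}\le C_1 .$$
Take $C_1$ large. Then $\mathcal H_Q$ contains every product of at most four influence functions of regular measures, one of which is indexed over $Q$. It also contains differences and squared differences of two influence functions indexed over $Q$.

**Lemma A.3 (Local fluctuations).** *Let $\Pi$ be a sample from a regular $\nu$, let $x\ge1$ and let $N^{-1/4}\le\delta\le C$. With probability at least $1-e^{-x}$,*
$$\sup\{|(\Pi-\nu)(h)|:h\in\mathcal H_Q,\ \|h\|_\nu\le\delta\}\le C(\sqrt{N\delta}+\delta\sqrt{Nx}+x).\tag{7}$$
*Consequently, the variable*
$$\Gamma_Q(\Pi,\nu)=\sup_{h\in\mathcal H_Q}\frac{|(\Pi-\nu)(h)|}{\sqrt N\,(\|h\|_\nu\vee N^{-1/4})^{1/4}}$$
*exceeds $C(\sqrt x+xN^{-7/16})$ with probability at most $e^{-x}$.*

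*Proof.* For every probability measure on $Q^+$, the $L_2$ entropy of $\mathcal H_Q$ at radius $u$ is at most $C/u$. Indeed, this holds for bounded monotone functions [21, Theorem 2.7.5]. The relevant kernel translates have polynomial covering numbers, being products of a Lipschitz parametric family and indicators of cubes.

Let $\mathcal E$ be the expected supremum of the Rademacher sum over the class in (7). Dudley's bound, followed by symmetrisation and contraction, gives
$$\mathcal E\le C\,\mathbb E\big[\Pi(Q^+)^{1/4}(\sup_h\Pi(h^2))^{1/4}\big]\le CN^{1/4}(N\delta^2+C\mathcal E)^{1/4}.$$
Thus $\mathcal E\le C(\sqrt{N\delta}+N^{1/3})\le C\sqrt{N\delta}$.

We use Talagrand's inequality for independent bounded summands [14]. It bounds the supremum, with probability at least $1-e^{-x}$, by twice its mean plus $C(\sqrt{vx}+x)$, where $v$ is the largest variance. This gives (7). Apply it for dyadic $\delta$, with $x+C\log(C/\delta)$ in place of $x$, to bound $\Gamma_Q$. ∎

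Suppose from now on that $L=O(\sqrt N)$, except in the proof of Theorem 3.2(i). Put $\epsilon=\sqrt{\ell/N}=O(N^{-1/4})$. Call $\nu\ge0$ *close* if
$$|(\nu-\mu)(h)|\le CN\epsilon\quad\text{for all }h\in\textstyle\bigcup_Q\mathcal H_Q,\qquad \nu(\rho_I)\le C\ell\quad\text{for all leaves }I.$$
Close measures are regular. With a larger constant, they remain close after adding or removing $O(\ell)$ points.

By Lemma A.3 and the bound $\mathbb Ee^{\Pi(\rho_I)}\le e^{2\nu(\rho_I)}$, a sample from a close measure is close, with a larger constant, outside an event of probability $e^{-10\ell}$. The constant is enlarged only a bounded number of times below. Events of probability $O(e^{-10\ell})$ are called *negligible*.

**Lemma A.4 (Linearisation).** *For a sample $\Pi$ from $\mu$, outside a negligible event,*
$$\sup_{\tau\in T_n}\big|F_\Pi(\tau)-F_\mu(\tau)-N^{-1}(\Pi-\mu)(f^\mu_\tau)\big|\le C\ell/N .$$

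*Proof.* Fix $\tau$ over $Q$, and call the remainder $r(\Pi)$. Let $\Pi^i$ be obtained by replacing the point $O_i$ by an independent copy $O_i'$. By (7), outside an event of probability $e^{-cN}$, the measure $\Pi$ is regular and stays so after any one replacement.

On the exceptional event, all quantities below are bounded by a polynomial in $N+\Pi(Q^+)$. Its contribution to $L_p$ norms is therefore $o(N^{-2})$ for $p=O(\sqrt N)$. Off that event, (3) and (4) give
$$|r(\Pi)-r(\Pi^i)|\le CN^{-1}(|\Pi-\mu|_z+N^{-1})\,1_{(O_i\in Q^+\text{ or }O_i'\in Q^+)} .$$

The moment inequality of [5, Theorem 2] states that, for $p\ge2$,
$$\|r-\mathbb Er\|_p\le C\sqrt p\,\|\mathcal V^{1/2}\|_p,\qquad \mathcal V=\sum_i\mathbb E\big[(r(\Pi)-r(\Pi^i))^2\mid (O_j)_j\big].$$
By (7), $|\Pi-\mu|_z$ has $L_p$ norm at most $C\sqrt{p/N}$. Hence $\|r-\mathbb Er\|_p\le Cp/N$.

To bound the mean, put $\bar f^\Pi=\int_0^1f_\tau^{\mu+s(\Pi-\mu)}ds$ for regular $\Pi$, and $\bar f^\Pi=0$ otherwise. Use (3), exchange $O_i$ and $O_i'$, and apply (4):
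$$\mathbb Er=\frac1N\sum_i\mathbb E\big[(\bar f^{\Pi}-\bar f^{\Pi^i})(O_i)\big]+o(N^{-2})=O(N^{-1}).$$

Markov's inequality with $p=C\ell$ now proves the claim simultaneously at one index in each leaf. By (6), $r$ varies by at most $C\ell/N$ within a leaf when $\Pi$ is close. ∎

**Proof of Theorem 3.2.** Apply (7) with $\delta=C$ and $2x$ in place of $x$, and sum over the $M\le e^x$ cells. With probability at least $1-e^{-x}$, we have $|(\hat\mu-\mu)(h)|\le C\sqrt{Nx}$ on every $\mathcal H_Q$. For $x\le cN$, the measure $\hat\mu$ is then regular, and (4) gives the tail bound. Almost sure convergence follows from Borel–Cantelli with $x=C\log n$. Part (ii) is Lemma A.4. ∎

## Appendix B: Weak convergence

We first replace the number of band violations by a smooth count. Lemmas B.2 and B.3 show that its Laplace transform determines the band probability. Lemmas B.4 to B.6 compare that transform across the sampling schemes.

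### B.1. Reduction and smoothing

Let $\Pi$ be a sample from a close $\nu$. If $\Pi$ is close, every $\nu'$ on the segment between them satisfies $\|f_\tau^{\nu'}\|_\nu\le\sigma_n(\tau)+o(1)$. This follows from (4) and $(f_\tau^\mu)^2\in\mathcal H_Q$. By (3),
$$\sqrt N|F_\Pi(\tau)-F_\nu(\tau)|\le\Gamma_Q(\Pi,\nu)\,(\sigma_n(\tau)+o(1))^{1/4},\qquad\max_Q\Gamma_Q=O_{\mathbb P}(\sqrt L).$$
Dudley's bound and Gaussian concentration give
$$\mathbb E\sup_{\sigma_n<\varsigma'}|\mathbb G_n|\le C(\sqrt{\varsigma'}+\varsigma'\sqrt L).$$
Thus, for small $\varsigma'<\varsigma$, all these processes are bounded by $\varsigma\sqrt L/2$ on $\{\sigma_n<\varsigma'\}$ with probability arbitrarily near one. It suffices to treat bands indexed within $\{\sigma_n\ge\varsigma'\}$, for fixed $\varsigma'>0$.

Our bounds do not depend on the number of indices, so by monotone convergence we take this number finite. Write each lower constraint as an upper constraint on the negative of the process. Every index then carries a sign, which we absorb into $F_\nu(\tau)$, $f_\tau^\nu$ and $\mathbb G_n(\tau)$. The band becomes $\{x\le b\}$, and we may take $b$ real-valued.

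Restrict the partitions $\mathcal P_l$, $l_0\le l\le J$, to the indices of each sign, and discard empty sets. This gives a forest whose roots $\kappa$ we call *clusters*. Choose the constant $l_0$ so that clusters have $\|\cdot\|_\mu$-diameter at most $\varsigma'/2$. Then
$$N^{-1}\mu(f^\mu_\tau f^\mu_{\tau'})\ge\varsigma'^2/2\qquad(\tau,\tau'\in\kappa).\tag{8}$$
There are boundedly many clusters per cell. Choose an index $\tau_I$ in each leaf, and write $f_I^\nu=f^\nu_{\tau_I}$.

Let $\lambda\to\infty$ with $\lambda\le\log N$, and put
$$\beta=\lambda\sqrt L,\qquad\gamma_l=\beta l^3,\qquad\gamma=\beta J^4=O(N^{1/4}\log^5N).$$
For a vector $x$ indexed by the leaves, set $V_I=x_I$ at a leaf. At a node $u$ of level $l<J$, set
$$V_u=\gamma_l^{-1}\log\sum_{u'\text{ child of }u}e^{\gamma_lV_{u'}} .$$

**Lemma B.1 (Nested smooth maxima).** *For every cluster $\kappa$ the following hold.*

*(a) $0\le V_\kappa-\max_{I\subset\kappa}x_I\le C/\beta$.*

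*(b) The derivatives $\pi_I=\partial_IV_\kappa$ form a probability vector, and $\pi_I(x+y)\le e^{2\gamma\|y\|_\infty}\pi_I(x)$. For $1\le p\le5$, the absolute partial derivatives of $V_\kappa$ of order $p$ sum to at most $C\gamma^{p-1}$.*

*(c) The derivatives in a direction $y$ satisfy*
$$V_\kappa''=\beta\sum_ll^3q_l(y),\qquad|V_\kappa'''|\le C\beta^2\|y\|_\infty\sum_ll^7q_l(y).$$
*Here $q_l(y)\ge0$ is a linear combination of terms $(y_I-y_{I'})^2$ with $I,I'$ below a common node of level $l$. Its coefficients depend only on $x$ and have absolute sum at most $2$.*

*Proof.* Level $l$ adds at most $Cl/\gamma_l$ to the maximum, which gives (a).

Put $\pi_{u'|u}=e^{\gamma_l(V_{u'}-V_u)}$. Then $\pi_I$ is the product of these transition probabilities along the path to $I$. Every $V_u$ is 1-Lipschitz in the supremum norm, which gives the stability bound.

Suppose the derivative bound holds at all nodes up to order $p$. For $1\le j\le p$, the absolute derivatives of $\log\pi_I$ of order $j$ then sum to at most $C\gamma^j$. Those of $\pi_I$ of order $p$ therefore sum to at most $C\gamma^p\pi_I$. Summing over $I$ gives the bound at order $p+1$. The same argument applies at every node, proving (b).

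For (c), put $d_{u'}=V_{u'}'-V_u'$. Differentiation gives
$$V_u''=\sum_{u'}\pi_{u'|u}(V_{u'}''+\gamma_ld_{u'}^2),\qquad V_u'''=\sum_{u'}\pi_{u'|u}(V_{u'}'''+3\gamma_ld_{u'}V_{u'}''+\gamma_l^2d_{u'}^3).$$
Hence $|V_u'''|\le\sum_{u'}\pi_{u'|u}|V_{u'}'''|+6\gamma_l\|y\|_\infty V_u''$. Iterate both relations, letting $q_l$ be the mean of $d_{u'}^2$ at the step leaving level $l$.

Finally, $d_{u'}=\sum_{I\subset u}m_Iy_I$ with $\sum m_I=0$ and $\sum|m_I|\le2$. Thus $d_{u'}^2=-\frac12\sum m_Im_{I'}(y_I-y_{I'})^2$, which is the required form. ∎

Let $\chi(s)=e^s/(1+e^s)$. For $j\in\{0,1\}$ put
$$\chi_\kappa=\chi(\beta V_\kappa+j),\qquad\chi_\kappa'=\chi_\kappa(1-\chi_\kappa),\qquad\Sigma_j=\sum_\kappa\chi_\kappa .$$
Note that $\Sigma_0\le\Sigma_1\le e\Sigma_0$. Our *test functions* are $\Phi=\chi_\kappa$, which involves one cluster, and $\Phi=e^{-\vartheta\Sigma_j}$ with fixed $\vartheta>0$, which involves all clusters.

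We have $|\chi^{(p)}|\le C\chi$ for $p\le5$, and each $Q^+$ meets boundedly many others. The chain rule and Lemma B.1 therefore give
$$|\partial_I\Phi|\le C\beta\chi_\kappa\pi_I\quad(I\subset\kappa),\qquad\sum_{I_1\subset\kappa}\ \sum_{I_2,\dots,I_p}|\partial_{I_1}\cdots\partial_{I_p}\Phi|\le C\gamma^p\chi_\kappa .\tag{9}$$
Here $I_2,\dots,I_p$ range over leaves whose enlarged cells meet that of $\kappa$. Since $\gamma=o(\sqrt N)$, both $\chi_\kappa$ and $\pi_I$ change by a bounded factor when $x$ moves by $O(N^{-1/2})$ in supremum norm. We call this *stability*.

We evaluate these functions at
$$x_I(\Pi,\nu)=\max_{\tau\in I}\big\{\sqrt N(F_\Pi(\tau)-F_\nu(\tau))-b(\tau)\big\}.$$
The band holds exactly when $\max_Ix_I\le0$. Write $D_oH(\Pi)=H(\Pi+\delta_o)-H(\Pi)$. An increment of a maximum lies between the extreme increments of its terms. For close $\Pi$, (3), (4) and (6) thus give
$$\big|\sqrt N\,D_ox_I-f^\Pi_I(o)\big|\le C\Big(\rho_I(o)+1_{Q^+}(o)\frac{1+\Pi(\rho_I)}N\Big).\tag{10}$$

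We use Mecke's formula and the Poisson perturbation formula [15, Theorems 4.1 and 19.1]. Let $H,h$ be bounded, and let $\mathbb E_\nu$ refer to $\Pi\sim\mathrm{Po}(\nu)$. Along a segment of finite positive measures,
$$\mathbb E_\nu[H(\Pi)\Pi(h)]=\int h(o)\,\mathbb E_\nu H(\Pi+\delta_o)\,d\nu,\qquad\frac d{ds}\mathbb E_{\nu+s\zeta}H=\int\mathbb E_{\nu+s\zeta}D_oH\,d\zeta .\tag{11}$$

### B.2. From smooth counts to bands

**Lemma B.2 (Anti-concentration).** *Let $\nu$ be close, $\Pi\sim\mathrm{Po}(\nu)$ and $x=x(\Pi,\nu)$. Then*
$$\mathbb E\chi_\kappa'\le C\lambda^{-1}(\mathbb E\chi_\kappa+e^{-L}).$$

*Proof.* Take $h=f^\mu_\tau$ for some $\tau\in\kappa$, and put $\xi=N^{-1/2}(\Pi-\nu)(h)$. By Mecke's formula,
$$\mathbb E[\xi\chi_\kappa]=N^{-1/2}\,\mathbb E\int h\,D_o\chi_\kappa\,d\nu .$$
For close $\Pi$, Taylor's formula, (9) and stability give
$$D_o\chi_\kappa=\beta\chi_\kappa'\sum_{I\subset\kappa}\pi_ID_ox_I+O(\gamma^2\chi_\kappa/N).$$
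By (4), (8), (10) and closeness, $N^{-1/2}\int h\,D_ox_I\,d\nu\ge\varsigma'^2/4$. Hence
$$c\beta\,\mathbb E\chi_\kappa'\le\mathbb E[\xi\chi_\kappa]+C\gamma^2N^{-1/2}\,\mathbb E\chi_\kappa+e^{-\ell}.$$
Bernstein's inequality gives $\mathbb E[\xi\chi_\kappa]\le C\sqrt L\,\mathbb E\chi_\kappa+e^{-L}$. Since $\gamma^2N^{-1/2}=o(\sqrt L)$, the claim follows. ∎

**Lemma B.3 (Transfer).** *Let $x$ be as in Lemma B.2. Let $x_I'=\max_{\tau\in I}\{\xi(\tau)-b(\tau)\}$ for another process $\xi$, and let $\mathcal F$ be a $\sigma$-field. Suppose that, for all $\Theta,\vartheta>0$ and $j\in\{0,1\}$,*
$$\mathbb E\big|\mathbb E[e^{-\vartheta\Sigma_j(x')}\mid\mathcal F]-\mathbb Ee^{-\vartheta\Sigma_j(x)}\big|\to0\tag{12}$$
*uniformly over bands with $\mathbb E\Sigma_0(x)\le\Theta$. Then, for $j\in\{0,1\}$ and uniformly over all bands,*
$$\mathbb E\big|\mathbb P(\max_Ix_I'\le-j/\beta\mid\mathcal F)-\mathbb P(\max_Ix_I\le0)\big|\to0 .\tag{13}$$

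*Proof.* Let $\Xi_j$ count the clusters whose maximum exceeds $-j/\beta$. By Lemma B.1(a), the corresponding indicator equals $1_{(V_\kappa>0)}$ unless $|\beta V_\kappa|\le C$. In either case it differs from $\chi(\beta V_\kappa)$ by at most $C\chi'(\beta V_\kappa)$. Since $\chi(s+1)-\chi(s)\asymp\chi'(s)$,
$$|\Xi_j-\Sigma_0|\le C(\Sigma_1-\Sigma_0).\tag{14}$$

Suppose first that $\mathbb E\Sigma_0(x)\le\Theta$. Lemma B.2 gives $\mathbb E(\Sigma_1-\Sigma_0)(x)\le C(\Theta+1)/\lambda\to0$.

By (12) with small $\vartheta$, the variables $\Sigma_1(x')$ are tight. By (12) with $\vartheta=1$, we have $\mathbb E[e^{-\Sigma_0(x')}-e^{-\Sigma_1(x')}]\to0$. Thus $(\Sigma_1-\Sigma_0)(x')\to0$ in probability.

By (14), we may replace $\Sigma_0(x')$ by $\Xi_j(x')$ and $\Sigma_0(x)$ by $\Xi_0(x)$ in (12). As $|e^{-\vartheta\Xi_j}-1_{(\Xi_j=0)}|\le e^{-\vartheta}$, letting $\vartheta\to\infty$ proves (13) for these bands.

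If $\mathbb E\Sigma_0(x)>\Theta$, add a constant to $b$ until equality holds. Then $\mathbb E\Xi_0(x)=\Theta+o(1)$. The clusters split into boundedly many classes within which the enlarged cells are disjoint. Poisson independence gives $\mathbb P(\Xi_0(x)=0)\le e^{-c\Theta}+o(1)$.

The first case gives the same bound for $x'$, and both bounds pass to the original, smaller band. Let $\Theta\to\infty$. ∎

### B.3. Comparison of the sampling schemes

**Lemma B.4 (Poissonisation).** *Let $(\Pi^\circ,\nu)=(\hat\mu,\mu)$, or let $\nu$ be a close realisation of $\hat\mu$ and $\Pi^\circ=\mu^*$. Then (13) holds for $x'=x(\Pi^\circ,\nu)$ and trivial $\mathcal F$, uniformly in $\nu$.*

*Proof.* The points of $\Pi^\circ$ are independent. Their laws $p_i$ satisfy $p_i(Q^+)\le C|B_n|$, and $p_i(\rho_I)\le C\ell/n$ on leaves. Replace the points one at a time by $\mathrm{Po}(p_i)$, and take $\Phi=e^{-\vartheta\Sigma_j}$.

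Let $h_i(m)$ be the mean of $\Phi$ at the $i$th step when slot $i$ holds $m$ independent points with law $p_i$. A Poisson variable with parameter one has mean one, so the linear term in $m$ cancels. The step therefore costs at most
$$C\sum_m\frac{m^2}{m!}\max_{m'\le m}|\Delta^2h_i(m')|,\qquad\Delta^2h_i(m')=\mathbb E\iint D_oD_{o'}\Phi\,dp_i\,dp_i .$$
The double integral is always $O(M^2|B_n|^2)$. Configurations that are not close, and terms with $m>C\ell$, thus contribute $O(nM^2|B_n|^2e^{-10\ell})=o(1)$ in total.

At a close configuration, (4) and (10) give
$$|D_oD_{o'}x_I|\le CN^{-1/2}(\rho_I(o)+\ell/N)\,1_{Q^+}(o)1_{Q^+}(o').$$
Also $|D_ox_I|\le CN^{-1/2}1_{Q^+}(o)$. The chain rule, Lemma B.1(b) and stability now yield
$$\iint|D_oD_{o'}\Phi|\,dp_i\,dp_i\le Ce^{-\vartheta\Sigma_j}(\Sigma_j+\Sigma_j^2)\,\frac{(\beta\ell+\gamma^2)|B_n|}n .$$
The factor involving $\Sigma_j$ is bounded, and $\beta\ell+\gamma^2$ is at most a power of $\log n$. Summing over $i$ and using Assumption 3.1(1) proves (12). ∎

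The next lemma is the main step.

**Lemma B.5 (Changing the intensity).** *Suppose that $\lambda^2\ell/\sqrt N\to0$, and let $\nu=\mu$. Given the data, let $\Pi'\sim\mathrm{Po}(\hat\mu)$. Then (13) holds for $x'=x(\Pi',\hat\mu)$, with $\mathcal F$ generated by the data.*

*Proof.* Fix a close realisation of $\hat\mu$. Put $\zeta=\hat\mu-\mu$ and $\mu_s=\mu+s\zeta$. Let $\mathbb E_s$ refer to $x=x(\Pi,\mu_s)$ with $\Pi\sim\mathrm{Po}(\mu_s)$. For a cluster $\kappa$ over $Q$, set
$$\Upsilon_\kappa=1+\Gamma_Q(\hat\mu,\mu)+\max_{I\subset\kappa}\hat\mu(\rho_I)/\log N .$$
We show that there are non-random $\omega_n\to0$ such that every test function satisfies
$$\Big|\frac d{ds}\mathbb E_s\Phi\Big|\le\omega_n\sum_{\kappa\text{ involved in }\Phi}\Upsilon_\kappa\,\mathbb E_s\chi_\kappa+e^{-\ell}.\tag{15}$$
The map $s\mapsto\mathbb E_s\Phi$ is Lipschitz, and we use right derivatives.

*Step 1: a bilinear bound.* For each $s$, outside a negligible event, all leaves satisfy
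$$N^{-1/2}|\zeta(f_I^\Pi-f_I^{\mu_s})|\le C\epsilon\Upsilon_\kappa\qquad(I\subset\kappa).\tag{16}$$
To prove this, use (5) with the present $\zeta$, and let $\Pi$ be close. The change in $1-F$ is $O(\epsilon)$ and $|\mathcal J|\le C|\zeta|_z$. It remains to compare $\mathcal J(\Pi)$ with $\mathcal J(\mu_s)$. Write
$$\frac1{\tilde R_\Pi}-\frac1{\tilde R_{\mu_s}}=-\frac{\tilde R_{\Pi-\mu_s}}{\tilde R_{\mu_s}^2}+\frac{\tilde R_{\Pi-\mu_s}^2}{\tilde R_{\mu_s}^2\tilde R_\Pi}.$$
The function $\tilde R_{\Pi-\mu_s}$ has supremum $O(\epsilon)$ and variation $O(1)$. The last term therefore has $BV$ norm $O(\epsilon)$. Also, $1/(R\tilde R)$ changes by $O(\epsilon)$ uniformly. Hence
$$\mathcal J(\Pi)-\mathcal J(\mu_s)=-\int_{[0,t]}\frac{\tilde R_{\Pi-\mu_s}}{\tilde R_{\mu_s}^2}\,dA_\zeta-\int_{[0,t]}\frac{R_\zeta\,dA_{\Pi-\mu_s}}{R_{\mu_s}\tilde R_{\mu_s}}+O(\epsilon|\zeta|_z).$$
By Fubini's theorem, the two integrals together equal $N^{-1}(\Pi-\mu_s)(h)$, where $h$ does not depend on $\Pi$. Integration by parts gives $|h|\le C|\zeta|_z1_{Q^+}$.

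Bernstein's inequality and a union bound over the leaves bound this term by $C\epsilon|\zeta|_z$. Since $|\zeta|_z\le C\Upsilon_\kappa/\sqrt N$, we obtain (16).

*Step 2: variation within leaves.* By (11),
$$\frac d{ds}\mathbb E_s\Phi=\mathbb E_s\Big[\int D_o\Phi\,d\zeta+\sum_I\partial_I\Phi\,\dot x_I\Big],\tag{17}$$
where $\dot x_I$ is the derivative with respect to the centring. The expression in brackets is $O(MN)$. Negligible events thus contribute at most $e^{-\ell}$, and we may assume that $\Pi$ is close and (16) holds. By (3) and (6),
$$\dot x_I=-N^{-1/2}\zeta(f_I^{\mu_s})+O\big(N^{-1/2}(1+\hat\mu(\rho_I))\big).$$
Put $y_I(o)=N^{-1/2}f_I^\Pi(o)$. In (17), replace $D_o\Phi$ by $\Phi(x+y(o))-\Phi(x)$, and $\dot x_I$ by its leading term. By (9), (10) and stability, the error is at most
$$C\beta N^{-1/2}\sum_\kappa\chi_\kappa\sum_{I\subset\kappa}\pi_I\{1+\hat\mu(\rho_I)+\Pi(\rho_I)\}.$$
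Mecke's formula and stability give
$$\mathbb E_s[1_{(\Pi\text{ close})}\,\chi_\kappa\pi_I\,\Pi(\rho_I)]\le C\mu_s(\rho_I)\,\mathbb E_s[\chi_\kappa\pi_I].$$
The expected error is therefore at most $C\beta N^{-1/2}\log N\sum_\kappa\Upsilon_\kappa\mathbb E_s\chi_\kappa$.

*Step 3: Taylor expansion.* Expand $\Phi(x+y(o))-\Phi(x)$ to order four and integrate against $\zeta$. We bound each term by a multiple of $\sum_\kappa\Upsilon_\kappa\chi_\kappa$.

- The first-order term combines with the leading term of $\dot x$ to give $\sum_I\partial_I\Phi\,N^{-1/2}\zeta(f_I^\Pi-f_I^{\mu_s})$. By (9) and (16), the multiple is $C\beta\epsilon$.

- At order two, the terms containing two first derivatives of the $V_\kappa$ give $C\beta^2/\sqrt N$, because $|\zeta(y_Iy_{I'})|\le C\Upsilon_\kappa/\sqrt N$ for $I\subset\kappa$. The other terms are bounded by $C\beta\chi_\kappa|\zeta(V_\kappa'')|$. If $I,I'$ lie below one node of level $l$, then $\|(f_I^\Pi-f_{I'}^\Pi)^2\|_\mu\le C(2^{-l}+\epsilon)$. Lemma B.1(c) and the definition of $\Gamma_Q$ give
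$$|\zeta(V_\kappa'')|\le\frac{C\beta\Upsilon_\kappa}{\sqrt N}\sum_{l\le J}l^3(2^{-l/4}+N^{-1/16})\le\frac{C\beta\Upsilon_\kappa}{\sqrt N}.$$
The multiple is again $C\beta^2/\sqrt N$.

- At orders $p=3,4$, the products of influence functions lie in $\mathcal H_Q$. By (9), the multiple is $C\gamma^pN^{(1-p)/2}\le C\gamma^3/N$.

- For the remainder, use (9), stability and $|\zeta|(Q^+)\le CN$. The multiple is $C\gamma^5N^{-3/2}$.

This proves (15) with
$$\omega_n=C\Big(\beta\epsilon+\frac{\beta^2+\beta\log N}{\sqrt N}+\frac{\gamma^3}N+\frac{\gamma^5}{N^{3/2}}\Big)\le\frac{C\lambda^2\ell}{\sqrt N}+o(1).$$

*Step 4: averaging over the data.* Apply (15) to $\Phi=\chi_\kappa$. Gronwall's inequality gives $\mathbb E_s\chi_\kappa\le e^{\omega_n\Upsilon_\kappa}(\mathbb E_0\chi_\kappa+e^{-\ell})$. For $\Phi=e^{-\vartheta\Sigma_j}$, it follows that
$$|\mathbb E_1\Phi-\mathbb E_0\Phi|\le\sum_\kappa\omega_n\Upsilon_\kappa e^{\omega_n\Upsilon_\kappa}(\mathbb E_0\chi_\kappa+e^{-\ell})+e^{-\ell}.\tag{18}$$
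The weights $\mathbb E_0\chi_\kappa$ do not depend on the data. We therefore need only the typical size of $\Upsilon_\kappa$, and not its maximum over the cells.

By Lemma A.3, $\Gamma_Q$ has a bounded exponential moment. So does $\max_{I\subset\kappa}\hat\mu(\rho_I)/\log N$, by Jensen's inequality and the bound $\mathbb E\exp\{\max_{I\subset\kappa}\hat\mu(\rho_I)\}\le N^C$. Thus $\mathbb Ee^{c\Upsilon_\kappa}\le C$.

When $\mathbb E_0\Sigma_0\le\Theta$, the right side of (18) has mean at most $C\omega_n(\Theta+1)+e^{-\ell}$. Since $\hat\mu$ is close with probability tending to one, (12) follows. ∎

**Lemma B.6 (Gaussian comparison).** *Suppose that $\lambda^3\ell^{3/2}/\sqrt N\to0$, and let $\nu=\mu$. Then (13) holds for $\xi=\mathbb G_n$ and trivial $\mathcal F$.*

*Proof.* Put $y_I=N^{-1/2}f_I^\mu$. Let $\Pi_s\sim\mathrm{Po}((1-s)\mu)$ be independent of $\mathbb G_n$, and set
$$x_I^s=(\Pi_s-(1-s)\mu)(y_I)+\sqrt s\,\mathbb G_n(\tau_I)-\min_Ib .$$
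By Lemma A.4 and (6), $\|x^0-x\|_\infty\le C\ell/\sqrt N=o(1/\beta)$ outside a negligible event. Chaining along $\mathcal P_l$, $l\ge J$, gives $\|x^1-x'\|_\infty=O_{\mathbb P}(\epsilon)=o_{\mathbb P}(1/\beta)$.

These changes multiply $\Sigma_j$ by $1+o_{\mathbb P}(1)$. Moreover, $\mathbb E\Sigma_j(x^0)\le C(\Theta+1)$ when $\mathbb E\Sigma_0(x)\le\Theta$. It thus suffices to compare $x^0$ and $x^1$.

By (11) and Gaussian integration by parts, $-\frac d{ds}\mathbb E\Phi(x^s)$ equals
$$\mathbb E\int\Big\{\Phi(x^s+y)-\Phi(x^s)-\nabla\Phi(x^s)\cdot y-\tfrac12\nabla^2\Phi(x^s)[y,y]\Big\}\,d\mu .$$
Lemma A.2 gives $\int q_l(y)\,d\mu\le C4^{-l}$. Use Lemma B.1(c) for the third-order term, and (9) for the fourth-order remainder. For every test function,
$$\Big|\frac d{ds}\mathbb E\Phi(x^s)\Big|\le C\Big(\frac{\beta^3}{\sqrt N}+\frac{\gamma^4}N\Big)\sum_{\kappa\text{ involved in }\Phi}\mathbb E\chi_\kappa(x^s).$$
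The factor in parentheses tends to zero. Gronwall's inequality keeps $\mathbb E\Sigma_j(x^s)$ bounded, and integration over $s$ proves (12). ∎

### B.4. Proofs of the results in Section 4

**Proof of Theorem 4.1.** Make the reduction of Section B.1. For (i), let $\lambda$ grow slowly enough for Lemma B.6, and combine that lemma with Lemma B.4.

For (ii), let $\lambda$ grow slowly enough for Lemma B.5. Lemma B.4 compares the data with $\mathrm{Po}(\mu)$, and the bootstrap with $\mathrm{Po}(\hat\mu)$. Lemma B.5 compares the two Poisson processes.

For (iii), let $\lambda$ grow so slowly that $2\delta_n\le1/\beta$. Apply Lemma B.4, with $j=0$ and $j=1$, to the band widened by $\delta_n$. ∎

**Proof of Theorem 4.2.** Fix $t$ with $q=1-e^{-t}\in(0,1/2)$, and put $N'=2^kN$. We use only indices $(t,z)$, where $\sigma_n^2=2^{-k}q(1-q)$. All bands below are therefore admissible for small $\varsigma$. The value $F_\Pi(t|z)$ is the fraction of points in the window $z+h_n[-1,1]^k$ that have $w\le t$.

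*A tail formula.* Suppose $\nu$ gives the window mass $T$, of which a fraction $p$ has $w\le t$. For $\Pi\sim\mathrm{Po}(\nu)$, let $\varpi(T,p,x)$ be the probability that $F_\Pi-p>x$ if $x>0$, and that $F_\Pi-p<x$ if $x<0$. Put $u=|x|\sqrt{N'/(q(1-q))}$. If $T/N'\to1$, $p\to q$, $x\to0$ and $u\to\infty$, then
$$\varpi(T,p,x)\sim\frac{\exp\{-Tx^2\,i(p,x)\}}{\sqrt{2\pi}\,u},\qquad x^2\,i(p,x)=1-e^{-\mathrm{KL}(p+x,p)},\tag{19}$$
where KL is the Bernoulli relative entropy.

To see this, discard the empty window, which has probability $e^{-T}$. The event is then determined by the sign of $\xi=(1-p-x)N_1-(p+x)N_0$, where $N_1,N_0$ are independent Poisson variables with means $Tp$ and $T(1-p)$. The minimum of the moment generating function of $\xi$ is the exponential in (19).

Tilt at the minimiser $h$. Under the tilted law, $\xi$ is centred and $|h|\,\mathrm{sd}(\xi)\sim u$. The Berry–Esseen error is $O(N^{-1/2})=o(1/u)$, which gives the prefactor.

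The function $i$ is smooth near $(q,0)$, with
$$i(p,0)=\frac1{2p(1-p)},\qquad\partial_xi(p,0)=-\frac{1-2p}{6p^2(1-p)^2}.$$

In both cases below, $u^2\le L$ and $u^2=O(\sqrt N)$ along a subsequence. Let $x>0$ correspond to $u$, and take
$$m=\lceil1/\varpi(N',q,x)\rceil=e^{u^2/2+o(u^2)}$$
points of $S_n$ with disjoint windows. This is possible because at least $M/3^k$ cells have disjoint enlargements. Lemma B.4 applies to this smaller covariate set. Hence the band $\mathcal B$ with upper boundary $\sqrt Nx$ at these points satisfies $\mathbb P(\mathbb Z_n\in\mathcal B)\to e^{-1}$.

*Part (i).* Since $L\asymp\log n$, we can take $u=aN'^{1/6}$ for some $a>0$. By (19),
$$\frac{\varpi(N',q,-x)}{\varpi(N',q,x)}\to r=\exp\Big\{-\frac{a^3(1-2q)}{3\sqrt{q(1-q)}}\Big\}<1 .$$
Thus $\mathbb P(\mathbb Z_n\in-\mathcal B)\to e^{-r}\ne e^{-1}$. A centred Gaussian process gives $\mathcal B$ and $-\mathcal B$ the same probability, so it cannot approximate both.

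*Part (ii).* Now we can take $u^2=a\sqrt{N'}$ for some $a>0$. Write the observed count and fraction in window $j$ as
$$T_j=N'+\sqrt{N'}\,\xi_j,\qquad p_j=q+\sqrt{q(1-q)/N'}\,\xi_j' .$$
The pairs $(\xi_j,\xi_j')$ are exchangeable. By the multinomial central limit theorem, any two of them converge to independent standard bivariate normal vectors. By Chebyshev's inequality, their empirical distribution converges in probability to the standard bivariate normal law.

By (19), for a constant $a'$ and uniformly for bounded $(\xi_j,\xi_j')$,
$$m\,\varpi(T_j,p_j,x)=(1+o(1))\exp(-a\xi_j/2+a'\xi_j').$$
Truncating to compact sets gives $\sum_j\varpi(T_j,p_j,x)\ge e^{a^2/8}-o_{\mathbb P}(1)$. Poisson independence and Lemma B.4 then yield
$$\mathbb P^*(\mathbb Z_n^*\in\mathcal B)\le\exp(-e^{a^2/8})+o_{\mathbb P}(1).$$
The constant on the right is smaller than $e^{-1}$. ∎

**Proof of Corollary 4.3.** Let $q_n(p)$ be the $p$-quantile of $\sup_{T_n}|\mathbb Z_n|$, for $0<p<1$. We first show that $\liminf q_n(p)/\sqrt L>0$, arguing along subsequences. If $L$ is bounded, this follows from Theorem 4.1(i) at one index $(\theta,z)$.

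If $L\to\infty$, split $\Pi\sim\mathrm{Po}(\mu)$ into $m=\lfloor L/4\rfloor$ independent copies of $\mathrm{Po}(\mu/m)$. Let $\tau=(\theta,z)$. By the Berry–Esseen theorem, each centred copy contributes more than $\sigma_n(\tau)/\sqrt m$ to $N^{-1/2}(\Pi-\mu)(f^\mu_\tau)$ with probability at least $1/7$. The sum thus exceeds $c\sqrt L$ with probability at least $7^{-m}\ge e^{-L/2}$.

There are at least $M/3^k$ independent such sums, so their maximum exceeds $c\sqrt L$ with probability tending to one. Lemmas A.4 and B.4 transfer this to $\mathbb Z_n$.

The bands $[-q_n(p),q_n(p)]$ are therefore admissible for some $\varsigma>0$. By Theorem 4.1(iii),
$$\mathbb P\Big(\sup_{T_n}|\mathbb Z_n|\le q_n(p)+\delta_n\Big)\to p\qquad\text{whenever }|\delta_n|=o(L^{-1/2}).$$
By Theorem 4.1(ii), for each small $\varepsilon>0$,
$$q_n(1-\alpha-\varepsilon)\le\sqrt N\hat q\le q_n(1-\alpha+\varepsilon)$$
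with probability tending to one. The normalised bias is $o(L^{-1/2})$, so letting $\varepsilon\to0$ finishes the proof. ∎

**Proof of Corollary 4.4.** We have $(A_\mu,R_\mu)\to g(z)(H_1,\bar H)$ uniformly. By Lemma A.1, the factor $\psi$ in $f^\mu_{t,z}=K_z\psi$ converges uniformly to $\psi_t^\circ/g(z)$, where $\psi_t^\circ$ is the ordinary Kaplan–Meier influence function given $Z=z$.

The analogues of $A_\mu$ and $R_\mu$ with weight $K_z^2$ also converge uniformly, and the products $\psi_s^\circ\psi_t^\circ$ have bounded variation. Hence the covariance of $\mathbb G_n$ converges uniformly to $g(z)^{-1}\int K^2\cdot\mathbb E[\psi_s^\circ\psi_t^\circ\mid Z=z]$. By the classical Kaplan–Meier covariance formula, this is the stated limit.

The covariance of $\mathbb X_n$ differs from that of $\mathbb G_n$ by $O(|B_n|)$, and its summands are $O(N^{-1/2})$. Lindeberg's theorem gives convergence of the finite-dimensional distributions. Finally,
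$$|\mathbb X_n(t,z)-\mathbb X_n(s,z)|\le\Gamma_Q(\hat\mu,\mu)\,\big(\|f^\mu_{t,z}-f^\mu_{s,z}\|_\mu\vee N^{-1/4}\big)^{1/4},\qquad\Gamma_Q=O_{\mathbb P}(1).$$
This gives asymptotic equicontinuity in the totally bounded canonical metric of the limit. Theorem 3.2(ii) transfers the convergence to $\mathbb Z_n$. ∎
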